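\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\up}[1]{\left\lceil #1\right\rceil_u}

\title{Loosely Self-stabilizing Congestion Control with Two Counters:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ clients sends messages, with its own probability, to a server of constant capacity. The server can change a probability only by answering a message. The main theorem of Feldmann, G\"otte and Scheideler (SSS 2019) states that a server with $O(W+\log n)$ bits, where $W\ge\log_2 n$ is the identifier length, can establish constant load and weak fairness from any state within $\tilde O(\pmin^{-1}+n^3)$ expected rounds, and keep them for polynomially many expected rounds. Here $\pmin$ is the smallest initial probability.

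We give a short, self-contained proof that these guarantees can be met, using a different protocol whose server keeps just two counters. For constants $0<L<R$, large $n$, and probabilities stored with $bW$ bits for a constant $b>1$, it brings all probabilities into $[L/n,R/n]$ within $(\pmin^{-1}+n^2)\operatorname{polylog}n$ expected rounds and keeps them there for $n^{\Omega(\log n)}$ expected rounds.
\end{abstract}

\section{Introduction}

Suppose that $n$ clients want to stay in contact with a server that handles only a constant number of messages per round. Each client sends with a probability that it stores. The server does not know $n$, has little memory, and can reach a client only when a message from that client gets through. It has to steer the probabilities so that their sum lies in a prescribed interval and no client is starved. Since faults may corrupt any variable, it has to succeed from every initial state.

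Feldmann, G\"otte and Scheideler~\cite{FGS} proposed a \emph{loosely self-stabilizing} solution, that is, one that recovers quickly and then behaves well for a long time. Their argument combines a hash-based estimator of $\log n$, a layered induction for a two-choice process, and potential functions for averaging the probabilities of clients.

We obtain their guarantees without these three ingredients by changing the protocol. The server offers the same probability to every client it hears. The offer rises slightly after a silent round and falls slightly after any other round. Near the right value it moves more slowly than the clients pick it up, so the core of the analysis is the drift of a single counter.

\section{Model and Definitions}\label{sec:model}

\subsection{System Model}

We use the model of~\cite{FGS}.

\paragraph{Network Model.}
There are $n$ clients and one server. Identifiers have $W\ge\log_2 n$ bits, and the server knows $W$ but not $n$. Client $v$ stores a probability $p(v)\in(0,\hat p]$, where $\hat p\le1$ is a constant. Probabilities have $bW$ binary digits, so they are multiples of $u=2^{-bW}\le n^{-b}$. The \emph{load} is $P=\sum_v p(v)$, and $\pmin$ is the smallest probability in the initial state.

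The constant $b$ is left unspecified in~\cite{FGS}. We take $b>1$, and we assume that $n$ exceeds a suitable constant. Assumptions of this kind are needed because the load always lies between $nu$ and $n\hat p$. We assume no upper bound on $W$.

\paragraph{Rounds.}
In each round, every client $v$ independently \emph{pings} the server with probability $p(v)$, sending its identifier and $p(v)$. The server has a constant capacity $\sigma\ge1$. It \emph{hears} all senders if there are at most $\sigma$, and a uniformly random set of $\sigma$ senders otherwise. It may reply to each client it hears with a new probability, which the client adopts. A round is \emph{silent} if nobody pings. A \emph{state} consists of all probabilities and the server's variables.

\subsection{Problem Statement}

Fix constants $0<L<R$.

\begin{definition}[Safety~\cite{FGS}]
A state is \emph{busy} if $P\in[L,R]$, and \emph{weakly fair} if $p(v)=\Omega(P/n)$ for all $v$. It is \emph{safe} if it is both.
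\end{definition}

\begin{definition}[Loose self-stabilization~\cite{Sudo}]
A protocol is \emph{$(\alpha,\beta)$-loosely self-stabilizing} if it has a set of \emph{legitimate} states with two properties. From any state, the expected time to reach a legitimate state is at most $\alpha$. From any legitimate state, the expected time to reach an unsafe state is at least $\beta$.
\end{definition}

Call a state \emph{balanced} if $L/n\le p(v)\le R/n$ for all $v$. A balanced state is safe, with $p(v)\ge (L/R)P/n$. It also satisfies $\sum_v(p(v)-P/n)^2\le(R-L)^2/n$, so it is \emph{fair} in the sense of~\cite[Definition~2.2]{FGS}.

\subsection{Technical Contributions}

\paragraph{Fairness without Averaging.}
A client that is heard adopts the current offer, except that its probability is at most halved. Hence bounds on the offer turn into bounds on every client. This settles load and fairness together.

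\paragraph{Timing without an Estimate of $\log n$.}
When the counter is $D$, the offer is about $(\ln D)^8/D$. The numerator is large enough that clients catch up with an offer near $1/n$ before it changes noticeably. It is also small enough that all offers made during a run of non-silent rounds of polynomial length sum to a polylogarithmic amount, apart from rounding. This bounds the load, so that clients with tiny probabilities get heard.

\subsection{Our Contribution}

Theorem~5.3 of~\cite{FGS} asserts $(\tilde O(\pmin^{-1}+n^3),\Omega(n^{c}))$-loose self-stabilization for any large constant $c$. The server there uses $O(W+\log n)$ bits in legitimate states. Our Theorem~\ref{thm:main} gives these guarantees in the same model and for the same safety condition. It also replaces $n^3$ by $n^2$, and one protocol serves all $c$.

The theorem of~\cite{FGS} is phrased for the protocol given there. We prove that a protocol with those guarantees exists; we do not verify theirs. Our legitimate states differ accordingly: they refer to our counters, and they are balanced rather than merely safe. Appendix~\ref{app:original} gives a further reason for the change. For some admissible parameters the original protocol has only logarithmic holding time, even when its estimate of $\log n$ is correct and fixed.

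Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:protocol} gives the protocol, and Section~\ref{sec:analysis} analyzes it.

\section{Related Work}\label{sec:related}

\paragraph{Congestion Control.}
The closest work is~\cite{FGS}, and we know of no other proof of its main theorem. From it we take the problem, the idea of lowering a probability by only a constant factor at a time, and the division of the analysis into phases. Offering one common rate to all senders is the principle of the Rate Control Protocol~\cite{RCP}. Halving is familiar from exponential backoff~\cite{MB}.

\paragraph{Contention Resolution.}
Steering a common sending probability by channel feedback is classical; see Hajek and van Loon~\cite{HvL}, Kelly~\cite{Kelly} and Rivest~\cite{Rivest}. Our counter is a slowed-down version of the additive estimators of Kelly and Rivest. Idle slots also serve as the control signal in~\cite{Idle,ARS}. In those settings the stations observe the channel themselves. Here a client learns something only when it is heard, so it may keep an outdated probability for a long time.

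\paragraph{Self-stabilization.}
Loose stabilization is due to Sudo et al.~\cite{Sudo}. Doty and Eftekhari~\cite{DE} study loosely-stabilizing size estimation in population protocols, where an initial overestimate also has to be removed.

\section{Protocol Description}\label{sec:protocol}

\subsection{Variables and Constants}

Table~\ref{tab:vars} lists what the server stores. The two variables may start with any values in their ranges.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lp{12.5cm}@{}}
\toprule
$a_+,a_-$ & Positive integer constants such that $\lambda:=\ln(1+a_-/a_+)$ lies in $(L,R)$.\\
$D_{\min}$ & An integer constant with $D_{\min}\ge e^8$ and $(\ln D_{\min})^8/D_{\min}\le\hat p/2$.\\
$D\ge D_{\min}$ & An integer variable, called \emph{the counter}, that determines the offer.\\
$r\ge0$ & An integer variable that counts consecutive silent rounds.\\
\bottomrule
\end{tabular}
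\caption{Constants and variables of the server.}\label{tab:vars}
\end{table}

Write $\up{x}$ for $x$ rounded up to a multiple of $u$. The \emph{offer} is
\[
q(D)=\up{(\ln D)^8/D}.
\]
For real $D\ge D_{\min}$ this function is non-increasing, and $1/D\le q(D)\le\hat p$.

\subsection{Core Protocol}

\begin{algorithm}[ht]
\caption{One round at the server}\label{alg}
\begin{algorithmic}[1]
\If{the round is silent}
  \State $D\gets\max\{D-a_-,\,D_{\min}\}$;\quad $r\gets r+1$
\Else
  \State reply $\max\{q(D),\up{p(v)/2}\}$ to every client $v$ that is heard
  \State $D\gets D+a_+$
  \If{$r>\ln^3(1/p)$ for some received probability $p$}
    \State $D\gets D_{\min}$ \Comment{reset}
  \EndIf
  \State $r\gets0$
\EndIf
\end{algorithmic}
\end{algorithm}

The server runs Algorithm~\ref{alg}. The counter has no drift when rounds are silent with probability $a_+/(a_++a_-)=e^{-\lambda}$, which corresponds to a load of about $\lambda$. The reset removes a counter that has been corrupted to a huge value.

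If the offer is $q$, the reply $p'$ to a probability $p$ satisfies
\begin{equation}\label{eq:reply}
\max\{q,p/2\}\le p'\le\max\{q,p\}.
\end{equation}
In particular, \emph{an upper or lower bound on a client's probability persists as long as the offers obey it}. We use this throughout.

\section{Analysis}\label{sec:analysis}

Hidden constants depend only on $\sigma,\hat p,L,R,b$. Put $\ell=\lceil\ln^2n\rceil$. Since $u\le n^{-b}$,
\begin{equation}\label{eq:q}
q(D)=(1\pm o(1))\,\ell^4/D\qquad\text{for } n\le D\le n\ell^5 .
\end{equation}
Fix constants $L<L'<\lambda<R'<R$, and let $D_-=n\ell^4/R'$ and $D_+=n\ell^4/L'$. By \eqref{eq:q} and monotonicity,
\begin{equation}\label{eq:band}
q(D)\ge L/n\ \text{ if } D\le D_++2n\ell^3,\qquad q(D)\le R/n\ \text{ if } D\ge D_--2n\ell^3 .
\end{equation}

\begin{definition}[Stability]
A state is \emph{stable} if $D_--n\ell^3\le D\le D_++n\ell^3$ and $r\le\ell/L$. It is \emph{legitimate} if it is balanced and stable.
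\end{definition}

\begin{theorem}\label{thm:main}
Fix $\sigma\ge1$, $\hat p\in(0,1]$, $0<L<R$ and $b>1$. For all sufficiently large $n$ and all $W\ge\log_2n$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item From any state, it reaches a legitimate state within $O(\pmin^{-1}\log^{12}n+n^2\log^{26}n)$ rounds in expectation.
\item From any legitimate state, it stays balanced for $n^{\Omega(\log n)}$ rounds in expectation.
\item In legitimate states, the server uses $O(W+\log n)$ bits.
\end{enumerate}
In particular, it is $(\tilde O(\pmin^{-1}+n^3),\Omega(n^c))$-loosely self-stabilizing for every constant $c$.
\end{theorem}

A subscript $t$ denotes the value at the start of round $t$. We write $q_t=q(D_t)$, $m_t=\min_vp_t(v)$ and $M_t=\max_vp_t(v)$. Given the past, round $t$ is silent with probability $\pi_t=\prod_v(1-p_t(v))\le e^{-P_t}$.

\subsection{Typical Intervals}

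An interval of rounds is \emph{typical} if each of its subintervals $I$ satisfies the following.
\begin{itemize}
\item[(T1)] Every client $v$ with $\sum_{t\in I}p_t(v)/(1+P_t)\ge\ell$ is heard during $I$.
\item[(T2)] If $\sum_{t\in I}P_t\ge\ell$, then some round of $I$ is not silent.
\item[(T3)] The number of silent rounds in $I$ is within $\sqrt{\ell|I|}$ of $\sum_{t\in I}\pi_t$.
\end{itemize}

\begin{lemma}\label{lem:typical}
From any state, the next $\lfloor e^{\ell/8}\rfloor$ rounds are typical with probability at least $1-1/n$.
\end{lemma}

The proof is a union bound, given in Appendix~\ref{app:prob}. The next four lemmas are deterministic. The first says that large probabilities come down to the offer quickly, whatever the load.

\begin{lemma}\label{lem:ceiling}
Let $y\ge n^{-2}$. If $[s,t)$ is typical, $t-s\ge(n+1/y)\ell^2$, and all offers in $[s,t)$ are at most $y$, then $M_t\le y$.
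\end{lemma}

\begin{proof}
Suppose that $M\le z$ at some time, where $z>y$ is a power of two. Since $y\ge u$, the number $z/2$ is a multiple of $u$. So all later replies are at most $\max\{y,z/2\}$, and $P\le nz$. Until it is heard, a client with $p>z/2$ has
\[
\frac{p}{1+P}\ge\frac{z/2}{1+nz}\ge\frac1{2(n+1/y)} .
\]
By (T1), $M\le\max\{y,z/2\}$ after $\lceil2(n+1/y)\ell\rceil$ rounds. Start with $z=1$ and repeat this $O(\log n)=o(\ell)$ times.
\end{proof}

\begin{lemma}\label{lem:load}
In a typical interval, no $2n\ell^4$ consecutive rounds all have load at least $\ell$. After the first $2n\ell^4$ rounds of the interval, $1+P\le\ell^5$.
\end{lemma}

\begin{proof}
Suppose that all rounds in $[s,t)$ have load at least $\ell$. By (T2) none is silent, so only the first can contain a reset. Hence $D_{s+1+j}\ge D_{\min}+j$ for $0\le j<t-s$. From $j=n\ell^4$ on, the offers are at most $2/n$ by \eqref{eq:q}. By Lemma~\ref{lem:ceiling}, another $2n\ell^2$ rounds would bring the load down to $2$. Thus $t-s<2n\ell^4$.

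Now let $t$ be any round after the first $2n\ell^4$, and take the least $s\le t$ for which $[s,t)$ is as above. Then round $s-1$ belongs to the typical interval and has load below $\ell$. By \eqref{eq:reply}, round $i$ adds at most $\sigma q_i$ to the load. Therefore
\[
P_t\le\ell+2\sigma+\sigma\sum_{0\le j<2n\ell^4}q(D_{\min}+j)=O(\ln^9n+n\ell^4u)=o(\ell^5).\qedhere
\]
\end{proof}

We turn to the counter. Let $a=a_++a_-$ and
\[
\eta=\tfrac a3\min\{e^{-L'}-e^{-\lambda},\ e^{-\lambda}-e^{-R'}\}>0 .
\]
Consider a typical interval $[s,t)$ whose rounds all start with $D\ge D_{\min}+a_-$. A round without a reset changes $D$ by $a(e^{-\lambda}-1)$ if it is silent, and by $ae^{-\lambda}$ otherwise. If there are no resets, (T3) gives
\begin{equation}\label{eq:drift}
\Big|D_t-D_s-\sum_{s\le i<t}a(e^{-\lambda}-\pi_i)\Big|\le a\sqrt{\ell(t-s)}\le\eta(t-s)+O(\ell).
\end{equation}
Resets only lower the counter, so the upper bound on $D_t$ in \eqref{eq:drift} holds with resets as well.

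\begin{lemma}\label{lem:upper}
If $[s,t)$ is typical, then $D_t\le\max\{D_s-\eta(t-s),\,D_+\}+O(n\ell^2)$.
\end{lemma}

\begin{proof}
Take the least $s'\in[s,t]$ such that $D\ge D_+$ throughout $[s',t)$. The offers there are at most $q(D_+)=(L'\pm o(1))/n$. By Lemma~\ref{lem:ceiling}, so are all probabilities, except in the first $O(n\ell^2)$ rounds. In the remaining rounds $\pi_i\ge e^{-L'}-o(1)$, and hence $a(e^{-\lambda}-\pi_i)\le-2\eta$. By \eqref{eq:drift},
\[
D_t\le D_{s'}-\eta(t-s')+O(n\ell^2).
\]
Either $s'=s$ or $D_{s'}\le D_++a_+$, which gives the claim.
\end{proof}

The matching lower bound needs a start that rules out resets and slow clients.

\begin{lemma}\label{lem:lower}
Suppose that
\[
L/n\le m_s,\qquad M_s\le3\ell/n,\qquad n\ell^3/2\le D_s\le D_++n\ell^3,\qquad r_s\le\ell/L .
\]
If $[s,t)$ is typical, then $D_t\ge\min\{D_s+\eta(t-s),\,D_-\}-O(n\ell^2)$.
\end{lemma}

\begin{proof}
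By Lemma~\ref{lem:upper} and \eqref{eq:band}, all offers, and thus all probabilities, stay at least $L/n$. So (T2) gives $r\le2\ell/L$ throughout.

We use induction on $t$. The claim for earlier times gives $D\ge(1/2-o(1))n\ell^3$ on $[s,t)$. By \eqref{eq:q}, all offers and probabilities there are at most $3\ell/n$. Since $\ln^3(n/(3\ell))>2\ell/L$, no reset occurs.

Take the least $s'\in[s,t]$ such that $D\le D_-$ throughout $[s',t)$. Every client has $p/(1+P)\ge L/(4n\ell)$. By (T1), after the first $O(n\ell^2)$ rounds of $[s',t)$ every client has been heard, and so has probability at least $q(D_-)=(R'\pm o(1))/n$. In the remaining rounds $\pi_i\le e^{-R'}+o(1)$, and hence $a(e^{-\lambda}-\pi_i)\ge2\eta$. By \eqref{eq:drift},
\[
D_t\ge D_{s'}+\eta(t-s')-O(n\ell^2),
\]
where the constant does not depend on the one in the induction hypothesis. Either $s'=s$ or $D_{s'}\ge D_--a_-$, which gives the claim.
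\end{proof}

\subsection{Convergence Time}

A \emph{block} is an interval of $B=n^2\ell^7$ rounds. For the analysis, we divide the execution into \emph{attempts} of three phases each. Phase~I lasts until $D\le n^2$ and may be empty. Phase~II consists of whole blocks and lasts until every client has been heard in it. Phase~III is one more block.

\subsubsection*{Phase I: Removing a Huge Counter}

\begin{lemma}\label{lem:one}
Start in any state at time $0$, and let $\tau$ be the first time with $D\le n^2$. Then $\E[\tau+1/m_\tau]=O(B+1/m_0)$.
\end{lemma}

\begin{proof}
Before $\tau$, all offers are at most $y=1/(n\ell^2)$. Let $\rho\le\tau$ be the first time with $D\le n^2$ or $M\le y$. By Lemmas~\ref{lem:typical} and~\ref{lem:ceiling}, from any state this happens within $2n\ell^4$ rounds with probability at least $1/2$. So $\E[\rho]\le4n\ell^4$.

By \eqref{eq:reply}, a round lowers $m$ only if a client with $p<2m$ pings. This has probability at most $2mn$, and it raises $1/m$ by at most $1/m$. Hence
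\[
\E[1/m_\rho]\le1/m_0+2n\,\E[\rho]\le 1/m_0+B .
\]

Between $\rho$ and $\tau$ we have $P\le ny=\ell^{-2}$. Cut the time after $\rho$ into \emph{steps}, each ending with the next non-silent round. Probabilities change only at the end of a step. A step that starts before $\tau$ with load $P$ ends in a reset unless one of two events occurs.
\begin{itemize}
\item It has at most $\ln^3(10n/P)$ silent rounds. This has probability at most $P(1+\ln^3(10n/P))$, which is $o(1)$ because $P\le\ln^{-4}n$.
\item A client with $p<P/(10n)$ pings in its last round. This has probability at most $(P/10)/(1-e^{-P})\le1/5$.
\end{itemize}
So, given the state at time $\rho$, step $i=0,1,\dots$ starts before $\tau$ with probability at most $4^{-i}$. A step lasts at most $1/m$ rounds in expectation and at most doubles $1/m$. Thus step $i$, if reached, adds at most $2\cdot2^i/m_\rho$ to $t+1/m_t$ in expectation. Summing over $i$ gives $\E[\tau+1/m_\tau]\le\E[\rho+5/m_\rho]$.
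\end{proof}

\subsubsection*{Phase II: Hearing Every Client}

\begin{lemma}\label{lem:two}
If Phase~II starts with smallest probability $m$, its expected length is $O((B+\ell^5/m)\log n)$.
\end{lemma}

\begin{proof}
Condition on the execution up to the start of a block. Let $v$ be a client not yet heard in this phase, so that $p(v)\ge m$, and let $h$ be the probability that $v$ is heard in the block. Consider a round in the second half of the block. By Lemmas~\ref{lem:typical} and~\ref{lem:load}, with probability at least $1-h-1/n$ it starts with $v$ still unheard and $1+P\le\ell^5$. In that case $v$ is heard in this round with probability at least $p(v)/(1+P)\ge m/\ell^5$; see \eqref{eq:hear} in Appendix~\ref{app:prob}. Summing over these rounds,
\[
h\ge\frac B2\cdot\frac m{\ell^5}\Big(1-h-\frac1n\Big),\qquad\text{so}\qquad h\ge h_0:=\min\Big\{\frac12,\frac{Bm}{8\ell^5}\Big\}.
\]
After $j$ blocks some client is unheard with probability at most $n(1-h_0)^j$. The expected number of blocks is therefore $O(h_0^{-1}\log n)$.
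\end{proof}

\subsubsection*{Phase III: Reaching a Legitimate State}

\begin{lemma}\label{lem:three}
A typical block that starts with $D\le n^2$ and $m\ge1/(2n^2)$ ends in a legitimate state.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:upper}, $D\le2n^2$ throughout, and hence $m\ge1/(2n^2)$ throughout. After $O(n^2)$ rounds, Lemmas~\ref{lem:upper} and~\ref{lem:load} give $D\le D_++n\ell^3$ and $1+P\le\ell^5$ for the rest of the block. From then on, by (T1), every client is heard in any $S=2n^2\ell^6$ consecutive rounds. After $S$ rounds we therefore have $m\ge L/n$ by \eqref{eq:band}, and $r\le\ell/L$ by (T2), again for the rest of the block.

Among the next $S+2n\ell^4$ rounds there is a round $s$ with $D_s\ge n\ell^3/2$. Otherwise all offers in these rounds would be at least $\ell/n$. The load would then be at least $\ell$ in the last $2n\ell^4$ of them, contradicting Lemma~\ref{lem:load}.

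The counter rises by at most $a_+$ per round, so the offers in the $2n\ell^2$ rounds before $s$ are at most $3\ell/n$. By Lemma~\ref{lem:ceiling}, $M_s\le3\ell/n$. Now Lemma~\ref{lem:lower} applies. After $O(n\ell^4)$ more rounds, $D\ge D_--n\ell^3$ for the rest of the block, so the offers are at most $R/n$. After another $O(n\ell^2)$ rounds, Lemma~\ref{lem:ceiling} gives $M\le R/n$. All this takes $O(n^2\ell^6)=o(B)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $\Phi$ and $\Phi'$ be the values of $B+1/m$ at the start and at the end of an attempt, and condition on the starting state. By Lemmas~\ref{lem:one} and~\ref{lem:two}, the expected length of the attempt is $O(\Phi\ell^5\log n)$, which is at most $\ell^6\Phi$.

Let $Y$ be the number of blocks of the attempt that are not typical. Whether a further block is run is determined by the past, so Lemma~\ref{lem:typical} gives $\E[Y]\le\ell^6\Phi/(nB)$. By Lemma~\ref{lem:upper}, a typical block that starts with counter $D$ ends with counter at most $\max\{D,n^2\}$. Within any block the counter rises by at most $a_+B$.

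If $Y=0$, then every block starts with $D\le n^2$ and keeps $D\le2n^2$. Every client receives a reply in Phase~II, and replies are at least $q(D)\ge1/D$. So Lemma~\ref{lem:three} applies to Phase~III, and the attempt ends in a legitimate state.

If $Y\ge1$, then $D=O(BY)$ throughout Phases~II and~III. Again every client receives a reply, so $\Phi'=O(BY)$. Hence
\[
\E[\Phi'\mathbf 1_{Y\ge1}]=O(B\,\E[Y])=O(\ell^6\Phi/n)\le\Phi/2 .
\]
Repeat attempts until one has $Y=0$. The expected total length is at most
\[
\sum_{i\ge0}2^{-i}\ell^6(B+\pmin^{-1})=2\ell^6(B+\pmin^{-1}).\qedhere
\]
\end{proof}

\subsection{Holding Time}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
A legitimate state satisfies the assumptions of Lemma~\ref{lem:lower}. With probability at least $1-1/n$, the next $\lfloor e^{\ell/8}\rfloor=n^{\Omega(\log n)}$ rounds are typical. Lemmas~\ref{lem:upper} and~\ref{lem:lower} then keep the counter in $[D_--2n\ell^3,\,D_++2n\ell^3]$. By \eqref{eq:band} all offers lie in $[L/n,R/n]$, and by \eqref{eq:reply} all states are balanced.

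In a legitimate state $D=O(n\ell^4)$ and $r=O(\ell)$, so they take $O(\log n)$ bits. The at most $\sigma$ messages and replies of the current round take $O(W)$ bits.
\end{proof}

\section{Conclusion}

A slowly moving common offer, a limit on each decrease and one reset rule suffice for loosely self-stabilizing congestion control. We have not optimized the constants or the logarithmic factors, and both are large. The linear dependence on $\pmin^{-1}$ is unavoidable when $\pmin=o(1/n)$, since the slowest client has to ping once. We leave open whether the term $n^2$ can be reduced to $n$.

\appendix

\section{Probability Estimates}\label{app:prob}

We use Azuma's inequality~\cite{Azuma}: a sum of $k$ martingale differences in $[-1,1]$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2k)}$.

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
If $v$ and $Z$ other clients ping, then $v$ is heard with probability at least $1/(1+Z)$. Given the past, $Z$ is independent of $v$'s coin and $\E[Z]\le P_t$. By Jensen's inequality,
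\begin{equation}\label{eq:hear}
\Pr[v\text{ is heard in round }t\mid\text{past}]\ge\frac{p_t(v)}{1+P_t}.
\end{equation}

Fix a subinterval $I$. Let $A_t$ be an event decided in round $t$, with conditional probability at most $e^{-w_t}$, where $w_t$ is determined by the past. Successive conditioning gives $\E\big[\prod_{t\in I}\mathbf 1_{A_t}e^{w_t}\big]\le1$. By Markov's inequality, the probability that all $A_t$ occur and $\sum_{t\in I}w_t\ge\ell$ is at most $e^{-\ell}$.

For (T1), let $A_t$ say that $v$ is not heard, with $w_t=p_t(v)/(1+P_t)$. For (T2), let $A_t$ say that round $t$ is silent, with $w_t=P_t$. By Azuma's inequality, (T3) fails for $I$ with probability at most $2e^{-\ell/2}$. There are at most $e^{\ell/4}$ subintervals, so the total failure probability is at most $(n+3)e^{-\ell/4}\le1/n$.
\end{proof}

\section{Holding Time of the Original Protocol}\label{app:original}

This appendix is not used in the proof of Theorem~\ref{thm:main}. The server of~\cite{FGS} counts the messages it receives in a window of $\Delta$ rounds. In every round of the window but the last, it averages the received probabilities. In the last round, if the count is below $L\Delta$, it raises the smallest received probability to $\hat p$. The parameters must satisfy $1\le L<R\le\sigma$ and $R-L>\hat p+2\varepsilon$ for a constant $\varepsilon>0$. Dropped messages are not counted, so the count underestimates the load.

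\begin{proposition}
Let $\sigma=R=2$, $L=1.8$, $\hat p=0.1$ and $\varepsilon=0.01$, and keep $\Delta=\Theta(\log n)$ fixed. From any safe state, the protocol of~\cite{FGS} reaches an unsafe state within $O(\log n)$ expected rounds.
\end{proposition}

\begin{proof}
Consider a full window that starts in a safe state. Averaging preserves safety. Since $1-p\ge0.9^{10p}$ for $p\le0.1$, each round is silent with probability at least $0.9^{20}>0.12$. So it delivers at most $2\cdot0.88=1.76$ messages in expectation. By Azuma's inequality, with probability $1-o(1)$ the first $\Delta-1$ rounds deliver fewer than $L\Delta-1$ messages.

At least half of the clients have $p\le4/n$, and by weak fairness their probabilities sum to $\Omega(1)$. With probability $\Omega(1)$, one of them is the only sender in the last round. The load then rises by at least $0.1-4/n$. Three such windows in a row push it above $R$. Hence any $4\Delta$ rounds contain an unsafe state with probability $\Omega(1)$.
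\end{proof}

The proposition concerns one admissible choice of parameters. It does not rule out a repaired version of that protocol.

\end{document}
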